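# Sharp Limits of Dual Feasible Function and Column Generation Bounds for Distance-Constrained Arc Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Porumbel and Goncalves use Dual Feasible Functions (DFFs) to generate fast dual solutions of a Column Generation (CG) model for `Distance-Constrained Arc-Routing`. In this model, a route has length at most $D$ and may service an edge repeatedly. We determine how far this approach can be improved in the worst case. We consider undirected graphs with positive integer lengths of total at least $D/2$, an even $D$, all edges required, an unrestricted fleet and any fixed vehicle cost. The worst-case ratio of the optimum to the best pure DFF bound is exactly $D$. For bounds computed from the length of each edge and the distances from its ends to the depot, the best possible ratio is $2\log_2D+O(1)$, and an explicit dual solution attains it. The CG bound itself, which no dual solution can exceed, has ratio $(2+o(1))\ln D/\ln\ln D$. This last ratio is already reached on trees with unit lengths, even after eliminating cycles of up to $D^{o(1)}$ services. The same guarantee can be obtained without CG, from $O(\log D/\log\log D)$ minimum-cost flows.

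**Keywords:** Dual Feasible Functions, Column Generation, Worst-Case Analysis, Integrality Gap, Arc Routing

## 1. Introduction

A Dual Feasible Function (DFF) is a function $f:[0,1]\to[0,1]$ such that

$$\sum_i a_if(x_i)\le1\quad\text{whenever } a_i\in\mathbb Z_+\text{ and }\sum_i a_ix_i\le1.\tag{$\star$}$$

A *data-dependent* DFF needs to satisfy $(\star)$ only for the sizes $x_i$ of one instance. In cutting and packing, $(\star)$ is the dual constraint of the Column Generation (CG) model, so each DFF gives a lower bound at the cost of computing a sum [3, 6].

Porumbel and Goncalves [10] carried this technique over to location and routing. One of their problems, `Distance-Constrained Arc-Routing` [10, §3.3], looks especially favourable. It asks to cover the edges of a graph by closed walks of length at most $D$ through a depot. Deadheading, which weakens their other routing bounds, disappears from its CG model. On their standard-size instances, the DFF bound usually reaches 90–99% of the CG bound.

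We ask what *any* improvement of this bound can guarantee. There are three natural steps: choose a better function, give the function more information, or use an arbitrary dual solution. Table 1 gives the limit of each step. To our knowledge, none of these ratios was known.

| Lower bound | Worst-case ratio | Proved in |
|---|---|---|
| Pure DFF bound, best function for each instance | $D$ | Proposition 1 |
| Best bound using edge lengths and depot distances | $2\log_2D+O(1)$ | Theorems 1 and 2 |
| The same, also using $t$-hop neighbourhoods, $t\le D^{1-\varepsilon}$ | $\Theta_\varepsilon(\log D)$ | Theorem 1, Appendix A |
| CG bound of [10], with repeated services allowed | $(2+o(1))\dfrac{\ln D}{\ln\ln D}$ | Theorems 3 and 4 |

*Table 1: Ratio of the optimum to the bound, for integer lengths of total at least $D/2$, even $D$, all edges required and an unrestricted fleet. The results hold for every fixed vehicle cost.*

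The closest earlier work concerns the vertex version of the problem. Nagarajan and Ravi [9] obtained an $O(\log D)$-approximation by grouping clients according to their slack, and a 2-approximation on trees. Friggstad and Swamy [7] proved an $O(\log D/\log\log D)$ bound on the gap of the CG model with *elementary* routes. From them we borrow the regret of a walk (a form of the excess of [2]), the cutting of walks by regret, and the use of integral flows. Their rounding relies on elementarity, so it does not apply to the weaker model of [10]. Indeed, that model has a gap of order $D$ when some edges are not required (Section 4.2). We show that requiring all edges can replace elementarity, and we obtain matching upper and lower bounds, including the leading constant.

It is known that cycling inside a remote cluster weakens non-elementary relaxations. You [12] gives a recent analysis, with instance-dependent bounds and examples of unbounded loss. In our setting the approach to a cluster must also be covered, and the worst case comes from a cascade of clusters at different scales.

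Section 2 sets up the model and treats the pure DFF bound. Section 3 studies bounds based on depot distances, and Section 4 the CG bound. Section 5 concludes, and Appendix A deals with neighbourhood information.

## 2. DFF Bounds for `Distance-Constrained Arc-Routing`

### 2.1. Problem Definition and Column Generation Model

Let $G=(V,E)$ be a connected undirected simple graph with a depot $v_0$ and positive integer lengths $d_e$. Write $d(E)=\sum_e d_e$, and let $r_v$ be the distance from $v_0$ to $v$. The distance limit $D=2T$ is an even integer; an odd limit can be handled by doubling all data.

A *route* $a$ is a closed walk from $v_0$ of positive length $\ell_a\le D$. It traverses edge $e$ exactly $a_e$ times and costs $F+\ell_a$, where $F\ge0$ is the fixed vehicle cost. We write $OPT$ for the least cost of a family of routes covering $E$. An *instance* always satisfies the following.

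- **(a)** Every edge is required once, and the fleet is unrestricted.
- **(b)** Every edge lies on some route.
- **(c)** $d(E)\ge T$.

Condition (b) is feasibility. If (c) fails, a single Chinese postman tour is optimal, and it can be found in polynomial time [5].

The model of [10, §3.3.2] counts every traversal as a service. With an unrestricted fleet, its primal and dual programs are

$$\min\Big\{\sum_a(F+\ell_a)x_a:\ \sum_a a_ex_a\ge1\ \ \forall e\in E,\ \ \mathbf x\ge0\Big\},\tag{2.1a}$$

$$\max\Big\{\sum_e y_e:\ \sum_e a_ey_e\le F+\ell_a\ \ \forall a,\ \ \mathbf y\ge0\Big\}.\tag{2.1b}$$

Their common value is $LB_{\rm CG}\le OPT$. The *worst-case ratio* of a bound $LB$ is the supremum of $OPT/LB$ over all instances with given $D$ and $F$. All asymptotic statements are for $D\to\infty$ and are uniform in $F$.

We often use a simple fact about trees. A route visiting given vertices has length at least twice that of the smallest subtree containing them and $v_0$. Conversely, doubling a nontrivial subtree of length at most $T$ that contains $v_0$ gives a route.

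### 2.2. The Pure DFF Bound

The pure DFF bound of [10] is the value of the dual solution $y_e=d_e+Ff(d_e/D)$.

**Proposition 1.** *The pure DFF bound has worst-case ratio exactly $D$, even if the best data-dependent DFF is chosen for each instance.*

*Proof.* The identity function gives

$$(F+D)\,d(E)/D\ge(F+D)|E|/D\ge OPT/D,$$

because one route per edge suffices.

Now take a path of $T-1$ unit edges from the depot and attach $K$ unit edges to its end. Each of these needs its own route, of cost $F+D$. Since $(\star)$ implies $f(1/D)\le1/D$, the bound is at most $(T-1+K)(F+D)/D$. Let $K\to\infty$. □

### 2.3. Slacks and Regrets

The example shows that the position of an edge matters. Define the *slack* of a vertex by $s_v=T+1-r_v$. By (b), it is an integer in $[1,T+1]$.

We always write an edge as $e=uv$ with $s_u\ge s_v$, so that $0\le s_u-s_v\le d_e$. The *regrets* of its two directions are

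$$c_e=c_{uv}=d_e-(s_u-s_v),\qquad c_{vu}=d_e+(s_u-s_v).$$

They satisfy

$$0\le c_e\le c_{vu},\qquad c_{uv}+c_{vu}=2d_e,\qquad c_{vu}\ge d_e,\qquad c_{vu}\ge2(s_u-s_v).\tag{2.2}$$

The regret of a walk is the sum of the regrets of its steps. For a walk from $w$ to $w'$, this equals its length plus $r_w-r_{w'}$. We need two consequences.

**Completion.** A nonempty walk ending at $w'$ with regret $c<s_{w'}$ extends to a route. Joining both its ends to the depot by shortest paths gives length $c+2r_{w'}\le D$.

**Halving.** Let $s_a$ be the least slack on a route $a$. Cut $a$ at a vertex of this slack and reverse the second part. This gives two walks from the depot, the *halves* of $a$. Their total regret $c_a$ satisfies

$$0\le c_a=\ell_a-2(T+1-s_a)<2s_a.\tag{2.3}$$

## 3. Bounds Based on Depot Distances

A lower bound is *radial* if it depends only on $F$, $D$ and the multiset of triples $(d_e,r_u,r_v)$, $e=uv\in E$. This class includes the pure DFF bounds and all their extensions to functions of these three variables. A radial bound need not be a sum or come from a dual solution. It only has to be at most $OPT$ on every instance.

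### 3.1. An Explicit Dual Solution

**Theorem 1.** *Let $\Lambda=2\log_2D+19$, and for each edge $e=uv$ put*

$$z_e=\log_2\frac{s_u}{s_v}+\frac{2c_e}{s_v}+\frac{2d_e}{D},\qquad y_e=\frac{F+D}{\Lambda}\,z_e.\tag{3.1}$$

*On every instance, $\mathbf y$ is feasible in (2.1b) and $OPT\le\Lambda\sum_e y_e$.*

This bound takes one shortest-path computation and one pass over the edges. Its proof uses a depth-first traversal cut into routes, a procedure studied in [4]. We need the following count of those routes.

**Lemma 1.** *Let $H$ be a tree rooted at the depot, with positive integer lengths and all slacks at least 1. Its edges can be covered by at most $1+\sum_{uv\in E(H)}\log_2(s_u/s_v)$ routes.*

*Proof.* Subdivide $H$ into unit edges $e_1,\dots,e_m$, listed in depth-first preorder. Let $h_i\ge1$ be the slack of the end of $e_i$ farther from the root. Then $h_1=T\ge h_i$ and $h_{i+1}\ge h_i-1$. Give $e_i$ the weight $\log_2\big((h_i+1)/h_i\big)$. By telescoping, the total weight is the sum in the statement.

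Set $i_1=1$ and $i_{k+1}=i_k+h_{i_k}$, and let $i_N$ be the last of these indices not exceeding $m$. Group $k$ consists of the edges with indices in $[i_k,i_{k+1})$. Add to it the $T-h_{i_k}$ edges that join $e_{i_k}$ to the root. Because the order is a preorder, the result is a subtree containing the root, and its length is at most $T$.

Each original edge lies entirely in the subtree that contains its last unit piece. After deleting incomplete original edges, the subtrees therefore give at most $N$ routes covering $H$.

For $k<N$, write $h=h_{i_k}$ and $h'=h_{i_{k+1}}$. We have $h_{i_{k+1}-j}\le h'+j$. Thus the $h$ edges with indices in $(i_k,i_{k+1}]$ have total weight at least

$$\sum_{j=0}^{h-1}\log_2\frac{h'+j+1}{h'+j}=\log_2\Big(1+\frac h{h'}\Big)\ge1+\frac12\log_2\frac h{h'}.$$

Summing over $k<N$ shows that the total weight is at least $N-1+\frac12\log_2(T/h_{i_N})\ge N-1$. □

*Proof of Theorem 1.* **The edges can be covered by at most $\sum_e z_e$ routes.** Start with a shortest-path tree $H$ rooted at $v_0$, and treat each remaining edge $e=uv$ as follows.

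- If $c_e\ge s_v/2$, give $e$ its own route. The term $2c_e/s_v\ge1$ pays for it.
- Otherwise, attach a new leaf to $u$ by an edge of length $d_e$. Its slack is the positive integer $s_v-c_e$, and visiting it corresponds to walking $u,v,u$ in $G$.

In the second case, the new edge contributes to the sum in Lemma 1 the amount

$$\log_2\frac{s_u}{s_v}-\log_2\Big(1-\frac{c_e}{s_v}\Big)\le\log_2\frac{s_u}{s_v}+\frac{2c_e}{s_v},$$

since $-\log_2(1-x)\le2x$ on $[0,\frac12]$. Apply Lemma 1 to the enlarged tree. Its additive 1 is at most $\sum_e 2d_e/D$ by (c). Hence $OPT\le(F+D)\sum_e z_e=\Lambda\sum_e y_e$.

**The solution is feasible.** Since $(F+D)\ell_a/D\le F+\ell_a$, it suffices to prove that $\sum_e a_ez_e\le\Lambda\ell_a/D$ for every route $a$. The third term of $z_e$ contributes $2\ell_a/D$. Let $S$ be the contribution of the first two terms, and put $\xi=s_a/(T+1)$.

*Case $\xi>\frac12$.* All slacks on the route exceed $D/4$. Since $\log_2(1+x)\le2x$ for $x\ge0$, the first two terms of $z_e$ sum to at most $2d_e/s_v\le8d_e/D$. Thus $S\le8\ell_a/D$.

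*Case $\xi\le\frac12$.* By (2.2) and (2.3), the second term contributes at most $2c_a/s_a<4$.

The first term contributes the total variation of $\log_2s$ along the two halves of $a$. This is the net decrease, $2\log_2(1/\xi)$, plus twice the sum of the increases. A step from $v$ to $u$ increases $\log_2s$ by at most

$$\frac{s_u-s_v}{s_a\ln2}\le\frac{c_{vu}}{2s_a\ln2}.$$

By (2.3), the increases sum to less than $1/\ln2<3/2$. Therefore $S\le2\log_2(1/\xi)+7$.

Also, (2.3) gives $\ell_a/D\ge1-\xi\ge1/(1+2\xi)$. Using $1/\xi\le D$ and $4\xi\log_2(1/\xi)<3$, we obtain

$$S\,\frac D{\ell_a}\le\big(2\log_2(1/\xi)+7\big)(1+2\xi)\le2\log_2D+17.$$

In both cases, $S+2\ell_a/D\le\Lambda\ell_a/D$. □

### 3.2. A Matching Limit for All Radial Bounds

Theorem 1 is optimal up to an additive constant in the ratio.

**Theorem 2.** *For every even $D\ge6$ and every $F\ge0$, each radial bound $LB$ satisfies*

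$$\sup\frac{OPT}{LB}\ge2\log_2D-6\qquad\text{and}\qquad\sup\frac{LB_{\rm CG}}{LB}\ge\frac12\log_2D-1.$$

*Proof.* Let $n=\lfloor\log_2(T+1)\rfloor>\log_2D-2$, and let $K$ be odd. We build two graphs with unit lengths.

- The tree $G_1$ has a *spine* of $T$ edges starting at the depot. For each $j=1,\dots,n$, attach $K$ paths of $2^{j-1}$ edges to the spine vertex of slack $2^j$. Call these the *branches* of index $j$. Their tips have slack $2^{j-1}$.
- The graph $G_2$ has a path from the depot to a vertex $w$ of slack $2^n$. From $w$, it has $K+1$ internally disjoint paths of $2^n-1$ edges to a common endpoint.

Both are instances. In both, the number of edges joining slack $s+1$ to slack $s$ is $K+1$ for $1\le s<2^n$ and 1 for $2^n\le s\le T$. So $LB$ takes the same value on them.

In $G_2$, a route of length $D$ can go out along one of the $K+1$ paths and return along another. Hence

$$LB(G_1)=LB(G_2)\le\tfrac12(K+1)(F+D).\tag{3.2}$$

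In $G_1$, a subtree containing the depot and two tips of indices $j\le j'$ has length at least

$$(T+1-2^j)+2^{j-1}+2^{j'-1}>T.$$

Every tip thus needs its own route, of length at least $D-2^j$. Since $\sum_{j\le n}2^j\le D$, we get $OPT(G_1)\ge K(n-1)(F+D)$. Compare with (3.2) and let $K\to\infty$ to obtain the first claim.

For the second claim, put $y_e=(F+D)2^{-j-1}$ on the branches of index $j$ and $y_e=0$ on the spine. Consider a route that makes $q>0$ steps on branches. Let $j$ be the least index it uses, and put $\theta=q\,2^{-j-1}$. The route traverses the spine twice down to slack $2^j$, so

$$D\ge\ell_a\ge D+2-(1-\theta)2^{j+1}.$$

This forces $\theta<1$. Since $2^{j+1}\le D+2$, it also gives $\ell_a\ge\theta D$. Therefore

$$\sum_e a_ey_e\le\theta(F+D)\le F+\ell_a.$$

The solution is feasible and has value $nK(F+D)/4$. Compare with (3.2) again. □

## 4. The Column Generation Bound

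Every dual solution has value at most $LB_{\rm CG}$. This includes the mixed CG-DFF solutions of [10, §3.3.3], for any choice of stand-alone variables. The gap of (2.1a) is therefore the limit of the whole approach.

### 4.1. A Tree on Which Every Dual Solution Is Weak

The model of [10] uses no cycle elimination. We prove the lower bound for a stronger model, to show that eliminating short cycles does not help.

Let a column now specify a route together with the traversals that count as services, and let $a_e$ count only these. Call a column *$g$-spread* if, between any two services of an edge $e$, it services at least $g$ other distinct edges, one of them at distance at least $g$ from $e$.

Such columns survive $k$-cycle elimination [8] on the sequence of services for all $k\le g$. They are also $ng$-routes [1] if each edge remembers only edges at distance less than $g$. Let $LB^g_{\rm CG}$ be the value of (2.1a) over the $g$-spread columns. Then $LB_{\rm CG}\le LB^g_{\rm CG}\le OPT$.

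**Theorem 3.** *Let $g=g(D)$ be a positive integer with $\ln g=o(\ln D)$. For all large even $D$ and every $F\ge0$, there is an instance with*

$$\frac{OPT}{LB_{\rm CG}}\ge\frac{OPT}{LB^g_{\rm CG}}\ge(2-o(1))\frac{\ln D}{\ln\ln D}.$$

*Its graph is a tree of maximum degree three with at most $D$ edges, all of unit length.*

*Proof.* Put $M=\lceil\ln D\rceil$ and $L_j=5gM^{j-1}$. Let $n$ be the largest integer with $L_{n+2}\le T$. Then

$$n=(1-o(1))\frac{\ln D}{\ln\ln D},\qquad \frac nM\to0.$$

Take a spine of $T-L_2$ unit edges starting at the depot. For $j=1,\dots,n$, attach a branch of $L_j$ unit edges at distance $T-L_{j+1}$ from the depot. Every vertex is within distance $T$ of the depot. For large $D$ the number of edges lies between $T$ and $D$, so this is an instance.

**Each branch needs its own route.** A subtree containing the depot and the tips of branches $j<j'$ has length at least

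$$T-L_{j+1}+L_j+L_{j'}>T.$$

Moreover, a route reaching a tip has length at least $2(T-L_{n+1})\ge D(1-1/M)$. Hence $OPT\ge n(F+D)(1-1/M)$.

**All branches together cost little fractionally.** We use the following columns.

- For each $j$, go to branch $j$, walk to its tip and back $M$ times, and return to the depot. Service only the edges of this branch, in the outward direction. The length is $2(T-L_{j+1})+2ML_j=D$. Give this column weight $1/M$.
- Go to the tip of branch 1 and return. Service that branch on the way out and the spine in both directions. Give this column weight $1/2$.

Every edge receives total service at least 1.

These columns are $g$-spread. Between two services of an edge of branch $j$, all its other $L_j-1\ge g$ edges are serviced, and one of them is at distance at least $(L_j-3)/2\ge g$. Between the two services of a spine edge, all of branch 1 is serviced, and its last edge is at distance at least $L_1-1\ge g$.

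Thus $LB^g_{\rm CG}\le(F+D)(\frac12+\frac nM)$. The ratio is at least

$$\frac{n(1-1/M)}{1/2+n/M}=(2-o(1))\,n.\qquad\square$$

### 4.2. A Matching Guarantee from Minimum-Cost Flows

No instance is asymptotically worse than this tree.

**Theorem 4.** *For every integer $M\ge4$, every instance satisfies $OPT\le\rho_M\,LB_{\rm CG}$, where*

$$\rho_M=\frac{2M}{M-2}\cdot\frac{\ln D}{\ln M}+105M.$$

*For $M=\max\{4,\lceil\ln D/(\ln\ln D)^2\rceil\}$, we have $\rho_M=(2+o(1))\ln D/\ln\ln D$.*

We first adapt [7, Lemma 2.2] to edges.

**Lemma 2.** *Let $R>0$ and let $P$ be any walk, of regret $c$. The edges of $P$ whose two ends have slack at least $R$ can be covered by at most $1+2c/R$ routes.*

*Proof.* Scan $P$ and accumulate regret. Whenever a step brings the accumulated regret to $R$ or more, remove that step and reset the counter. At most $c/R$ steps are removed, and each receives its own route by (b).

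At most $1+c/R$ subwalks remain, each of regret less than $R$. Truncate each after its last edge of the stated kind, or discard it if it has none. Each resulting walk extends to a route by completion (Section 2.3). □

*Proof of Theorem 4.* Let $\mathbf x$ be optimal in (2.1a), and put $\kappa=LB_{\rm CG}/(F+D)$. The dual solution $y_e=(F+D)d_e/D$ and (c) give

$$\kappa\ge d(E)/D\ge1/2.\tag{4.1}$$

Set $R_t=(T+1)M^{-t}$ and $n=\lfloor\log_M(T+1)\rfloor+1$, so that $R_n<1$. Partition the edges into the blocks

$$E_t=\{uv\in E:\ R_t<s_v\le R_{t-1}\},\qquad t=1,\dots,n.$$

For each block we define a number $Z_t$ and cover the block by at most $Z_t$ routes.

**The first block.** A closed walk traversing every edge twice has regret $2d(E)$. By Lemma 2 and (4.1), $E_1$ can be covered by at most

$$Z_1:=1+4d(E)/R_1\le(2+8M)\kappa\tag{4.2}$$

routes.

**A circulation problem for each block $t\ge2$.** Let $E_t^+=\{uv\in E:s_v\le2R_{t-1}\}$, which contains $E_t$. Build a network on $V\cup\{\omega\}$ with infinite capacities and the following arcs:

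- both directions of every edge, each costing $3/R_t$ times its regret;
- an arc $(\omega,v_0)$ of cost 1;
- an arc $(w,\omega)$ of cost 0 for each $w\in V$.

Impose a lower bound of 1 on the arc $(u,v)$ for each $uv\in E_t^+$. Let $Z_t$ be the minimum cost of a circulation. The problem is feasible, its costs are nonnegative and its lower bounds are integers. It therefore has an integral optimum, computable in polynomial time [11, Ch. 12].

**Block $t$ can be covered by at most $Z_t$ routes.** View an integral optimum as an Eulerian directed multigraph, and take an Euler circuit of each nontrivial component.

Cut the circuit through $\omega$, if there is one, at each visit to $\omega$. This gives walks in $G$. Such a walk, of regret $c$, accounts for cost $1+3c/R_t$. By Lemma 2, this cost pays for covering its edges in $E_t$.

Any other circuit is a closed walk in $G$, whose regret $c$ equals its length. Discard it if it has no edge of $E_t$. Otherwise it contains a vertex $v$ with $s_v\le R_{t-1}$. Follow a shortest path from $v$ towards the depot until the first vertex $w$ with $s_w>2R_{t-1}$. Such a vertex exists because $s_{v_0}=MR_1\ge4R_{t-1}$.

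All edges followed belong to $E_t^+$ and so carry flow. (This step uses the assumption that all edges are required.) Hence $w$ lies on the same circuit, and $c\ge2(s_w-s_v)>R_t$. Lemma 2 then uses at most $1+2c/R_t\le3c/R_t$ routes, which is the cost of the circuit.

**The CG solution gives a cheap circulation.** Let $A_t$ be the set of routes with $s_a\le2R_{t-1}$. For each $a\in A_t$, send $x_a$ units along each of its two halves, starting and ending at $\omega$. Call the resulting circulation $\phi$. By (2.3), its total regret is at most $\sum_{a\in A_t}2s_ax_a$.

Every route traversing an edge $uv\in E_t^+$ belongs to $A_t$, so $\phi_{uv}+\phi_{vu}\ge1$. Add $\phi_{vu}$ units to both arcs of each such edge. All lower bounds are now met. By (2.2), the added regret on this edge is $2d_e\phi_{vu}\le2c_{vu}\phi_{vu}$, so the total regret at most triples. Consequently,

$$Z_t\le\sum_{a\in A_t}x_a\Big(2+\frac{18s_a}{R_t}\Big).\tag{4.3}$$

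**Summing over the blocks.** Fix a route $a$. Over the indices $t\ge2$ with $a\in A_t$, the numbers $s_a/R_t$ form a geometric progression of ratio $M$ whose largest term is at most $2M$. Their sum is at most $2M^2/(M-1)\le8M/3$. Since $A_t\subseteq A_2$ and $n-1\le\log_MD$, (4.3) yields

$$\sum_{t=2}^nZ_t\le(2\log_MD+48M)\sum_{a\in A_2}x_a.$$

By (2.3), each route in $A_2$ has length at least $(1-2/M)D$. Its cost is therefore at least $(1-2/M)(F+D)$, which gives $\sum_{a\in A_2}x_a\le\kappa M/(M-2)$. Adding (4.2) and using $M\ge4$, we obtain $Z:=\sum_{t=1}^nZ_t\le\rho_M\kappa$. Finally,

$$OPT\le(F+D)Z\le\rho_M\,LB_{\rm CG}.\tag{4.4}$$

□

The number $Z$ is defined without reference to $\mathbf x$, so it can be computed without CG.

**Corollary 1.** *Choose $M$ as in the last sentence of Theorem 4. On every instance, $(F+D)Z/\rho_M$ is a lower bound with ratio at most $\rho_M=(2+o(1))\ln D/\ln\ln D$. It is computed from $O(\log D/\log\log D)$ minimum-cost circulations. Routes of total cost at most $\rho_M\,OPT$ can be found in polynomial time.*

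*Proof.* The guarantees follow from (4.4). To keep the walks of polynomial size, decompose each integral optimum into simple cycles and retain one cycle through each arc with lower bound 1. The result is feasible and costs no more. □

Theorem 4 fails if some edges are not required. For $D\ge8$, attach to the depot $K$ legs, each made of a non-required edge of length $\lceil D/4\rceil$ followed by a required unit edge. Each leg needs its own route, so $OPT\ge K(F+D)/2$. But one column can service a required edge at least $D/2-1$ times. The ratio is then at least $(D-2)/4$.

## 5. Conclusions

For `Distance-Constrained Arc-Routing` under assumptions (a)–(c), better DFFs alone cannot lower the worst-case ratio from $D$. Depot distances lower it to $2\log_2D+O(1)$, and no radial bound does better. Optimizing over all dual solutions of (2.1b) gains only a further factor of order $\log\log D$, which minimum-cost flows already provide.

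These are worst-case statements, and they do not conflict with the good benchmark results of [10]. The new bounds are scaled for their guarantees and have not been tested numerically. Theorem 3 does not apply to elementary routes, or to $ng$-sets that remember distant edges, such as the hubs of [12]. It shows that some strengthening of the model beyond short-cycle elimination is necessary for a constant ratio.

## References

[1] R. Baldacci, A. Mingozzi, and R. Roberti. New route relaxation and pricing strategies for the vehicle routing problem. Operations Research, 59(5):1269–1283, 2011.

[2] A. Blum, S. Chawla, D. R. Karger, T. Lane, A. Meyerson, and M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. SIAM Journal on Computing, 37(2):653–670, 2007.

[3] F. Clautiaux, C. Alves, and J. Valério de Carvalho. A survey of dual-feasible and superadditive functions. Annals of Operations Research, 179(1):317–342, 2010.

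[4] S. Das, D. Dereniowski, and P. Uznański. Energy constrained depth first search. Algorithmica, 2024.

[5] J. Edmonds and E. L. Johnson. Matching, Euler tours and the Chinese postman. Mathematical Programming, 5:88–124, 1973.

[6] S. P. Fekete and J. Schepers. New classes of fast lower bounds for bin packing problems. Mathematical Programming, 91(1):11–31, 2001.

[7] Z. Friggstad and C. Swamy. Approximation algorithms for regret-bounded vehicle routing and applications to distance-constrained vehicle routing. In STOC, 2014. arXiv:1311.6024.

[8] S. Irnich and D. Villeneuve. The shortest-path problem with resource constraints and $k$-cycle elimination for $k\ge3$. INFORMS Journal on Computing, 18(3):391–406, 2006.

[9] V. Nagarajan and R. Ravi. Approximation algorithms for distance constrained vehicle routing problems. Networks, 59(2):209–214, 2012.

[10] D. Porumbel and G. Goncalves. Using dual feasible functions to construct fast lower bounds for routing and location problems. Discrete Applied Mathematics, 196:83–99, 2015.

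[11] A. Schrijver. Combinatorial Optimization: Polyhedra and Efficiency. Springer, 2003.

[12] Z. R. You. What should a column remember? An anatomy of the $ng$-route relaxation. arXiv:2612.19839, 2026.

## Appendix A. Bounds That Also Inspect Neighbourhoods

The $p$-`Median` bounds of [10] use nearest-neighbour terms, and one might try similar terms here. Define the *$t$-view* of an edge $e$ as the subgraph induced by the vertices at most $t$ hops from an end of $e$. It is taken up to isomorphism, with $e$ marked and all lengths and depot distances recorded.

A lower bound is *$t$-local* if it depends only on $F$, $D$ and the multiset of $t$-views. Radial bounds are $t$-local for every $t$. The proof below uses an edge exchange of the kind common in distributed lower bounds.

**Proposition 2.** *For every integer $t\ge1$, every even $D$ and every $F\ge0$, each $t$-local bound has worst-case ratio at least*

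$$\frac12\log_2\frac{D}{t\log_2D}-4.$$

*Proof.* Assume this expression is positive, and put $\tau=2t+3\le5t$. Then $\tau\le T/2$. Let $m$ be the least integer with $2^m>\tau\log_2D$, and let $n$ be the largest integer with $2^n+\tau\le T$. We have

$$n-m>\log_2\frac{D}{t\log_2D}-7>0.$$

Build a tree $H_1$ with unit lengths. Its spine runs from the depot to slack $2^m+\tau$. For $m\le j\le n$, a branch $P_j$ leaves the spine at slack $2^j+\tau$ and ends at slack $2^{j-1}$.

A subtree containing the depot and the tips of branches $j<j'$ has length at least

$$(T+1-2^j-\tau)+(2^{j-1}+\tau)+(2^{j'-1}+\tau)>T.$$

In particular, (c) holds. Each tip needs its own route, of length at least $D-2^j$, and $\sum_j2^j\le D$. Hence $OPT(H_1)\ge(n-m)(F+D)$.

For each $j$ with $m\le j<n$, both $P_j$ and $P_{j+1}$ contain an edge from slack $2^j+t+2$ to slack $2^j+t+1$. Exchange the far ends of these two edges, for every such $j$. The result is a tree $H_2$ with the same depot distances.

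Each exchanged edge is the middle edge of a path of $2t+1$ edges whose vertices all have degree two. The two paths of an exchange carry identical labels. No $t$-view contains two exchanged edges, since these are more than $\tau$ hops apart. Thus $H_1$ and $H_2$ have the same multiset of $t$-views.

The tree $H_2$ consists of the spine, one long branch ending at slack $2^{m-1}$, and $n-m$ branches of length $\tau$. One route covers the long branch. A second covers everything else, because

$$(T+1-2^m-\tau)+(n-m)\tau\le T.$$

So any $t$-local bound is at most $OPT(H_2)\le2(F+D)$ on both trees. Its ratio on $H_1$ is at least $(n-m)/2$. □
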